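# Beyond Exact Recoverability: a Sharp Identification Criterion for Latent Mediation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent mediation models describe how exposures act on outcomes through unobserved variables that are measured with error. In the LaMe framework, natural direct and indirect effects are known to be identified when the noises are Gaussian, a rank condition holds, and the latent mediators can be computed exactly from their measurements. We remove these three assumptions. Allowing an unknown number of mediators, several outcomes and arbitrary dependence among measurement errors, we give an observable criterion that is necessary and sufficient for an effect to be identified under all laws of the measurement and outcome noises. When it holds, the effect is obtained from a linear system. It holds, for instance, whenever the latent noise is elliptical and not Gaussian. When it fails and the latent law is regular, no positive tolerance on the recovery error can replace exact recoverability. We also obtain bounds that are valid for all noise laws and give the exact identified set in the Gaussian case, for every tolerance and latent dimension. The original identification result is the case of zero tolerance.

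**Keywords:** errors in variables; identifiability; latent mediators; mediation analysis; partial identification

## 1. Introduction

Biomarker panels are often collected to learn how much of the effect of an exposure passes through a biological process that cannot be observed. The markers are noisy, and shared assays and shared physiology make their errors dependent. The Latent Mediation (LaMe) model of Poux-Médard et al. (2026) accommodates this by leaving the error covariance unrestricted.

Their identification result, however, requires the latent mediators to be exact linear functions of the markers. They describe this as an idealization for a finite panel, and leave open which other assumptions identify the effects when the mediators are recovered with noise. We answer this question within the same structural equations.

The article contains three contributions. First, we give an observable criterion under which a natural effect is identified with no recoverability assumption and no knowledge of the latent dimension. The criterion is also necessary if identification is to hold whatever the measurement and outcome noises (Proposition 1). Second, we show that its failure matters for ordinary noise laws. For regular latent laws, an arbitrarily small perturbation of any given noises destroys identification, and for two broad families no perturbation is needed (Proposition 2). Third, we determine the exact identified set of the Gaussian model under any bound on the recovery error (Proposition 3). This contains Proposition 1 of Poux-Médard et al. (2026), without its rank condition. All results concern identification from the observed distribution, with the causal structure taken as given.

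## 2. Background

We write one observation as row vectors: exposures $X\in\mathbb R^I$, latent mediators $S\in\mathbb R^K$, manifest variables $M\in\mathbb R^J$ and outcomes $Y\in\mathbb R^L$. Contrasts and arguments of characteristic functions are columns. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semi-definite order.

### 2.1 Latent models

**Structural equations.** The LaMe equations are

$$
S=XA+\varepsilon_s,\qquad M=SB+\varepsilon_m,\qquad Y=XD+S\Gamma+\varepsilon_y. \tag{1}
$$

The matrices $A,B,D,\Gamma$ are denoted $\beta^{(xs)},\beta^{(sm)},\beta^{(xy)},\beta^{(sy)}$ in the original article. We write $\Omega,\Psi,\Theta$ for the covariances of $\varepsilon_s,\varepsilon_m,\varepsilon_y$.

**Natural effects.** Under sequential ignorability, $\mathrm{NDE}=D$ and $\mathrm{NIE}=A\Gamma$. The total effect $T=D+A\Gamma$ is the regression coefficient of $Y$ on $X$, so every statement about the NIE transfers to the NDE. For contrasts $x\in\mathbb R^I$ and $y\in\mathbb R^L$, we study

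$$
\tau=x^\top A\Gamma y .
$$

### 2.2 Existing identification results

#### 2.2.1 Mediation models

Derkach et al. (2019) work with a diagonal $\Psi$, which excludes correlated measurement errors. Fulcher et al. (2019) use heteroscedasticity to handle one mismeasured mediator. In a related factor model, Yadav et al. (2026, Theorem 3.1) bound the identification error by a term of order $1/J$, so that effects are identified in the limit $J\to\infty$.

Poux-Médard et al. (2026) assume Gaussian noises, exact recoverability $S=\mathbb E[S\mid M]$, and a bottleneck condition. That condition compares $K$ with the rank $\varrho$ of the stacked matrices $\mathrm{Cov}(X,M)$ and $\mathrm{Cov}(Y,M\mid X)$. Their proof uses $K\le\varrho$, which means $K=\varrho$ in a correctly specified model.

#### 2.2.2 Errors-in-variables models

After regression on $X$, Eq. (1) becomes an errors-in-variables model with unknown loadings. The use of non-Gaussianity in such models goes back to Geary (1942), whose cumulant relations underlie our Eq. (6), and to Reiersøl (1950), who settled the case of one regressor. Bekker (1986) treats several regressors with Gaussian errors.

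The closest result is Theorem 2.1 of Ben-Moshe (2021). It concerns one outcome, with errors that are either jointly Gaussian, or mutually independent with exponential moments. Identification then fails exactly when a Gaussian component can be moved between regressors and errors. We borrow from that work the use of second derivatives of the log characteristic function. Its characterization does not extend to dependent non-Gaussian errors, as Section 4.3 shows. Gassiat et al. (2022) do allow two independent noise blocks of arbitrary law. They give a sufficient condition for recovering the law of the signal, which requires tails lighter than Gaussian.

For one outcome and known loadings, bounds based on covariances were obtained by Klepper and Leamer (1984) and Bekker et al. (1984, 1987). In particular, Bekker et al. (1984) showed that an upper bound on the measurement error confines the coefficients to an ellipsoid. Proposition 3 develops this idea for several outcomes, unknown loadings and unknown $K$.

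## 3. Methods

We first define the class of models and the observable quantities. We then prove the criterion, examine its failure at given noise laws, and derive the bounds.

### 3.1 Assumptions

#### 3.1.1 Admissible models

A model $\theta$ consists of a dimension $K\ge1$, the coefficients in Eq. (1), and the laws of $X,\varepsilon_s,\varepsilon_m,\varepsilon_y$. It is *admissible* if these four vectors are independent, centered and square integrable, and

$$
\mathrm{Var}(X)\succ0,\qquad \Omega\succ0,\qquad \operatorname{rank}B=K .
$$

Dependence within each vector is unrestricted. The condition on $B$ excludes mediators that leave no trace in $M$.

The *identified set* of $\tau$ at $\theta$ is the set of its values over all admissible models, of any latent dimension, that give the same law to $(X,M,Y)$. We say that $\tau$ is *identified at $\theta$* if this set is a single point.

#### 3.1.2 Approximate recoverability

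If $BR=\mathrm{Id}$, the score $MR$ equals $S+\varepsilon_mR$. We measure the error of the best such score by the *recovery index*

$$
\kappa(\theta)=\min_{R:\,BR=\mathrm{Id}}\lambda_{\max}\big(\Omega^{-1}R^\top\Psi R\big). \tag{2}
$$

The minimum is attained by the best linear unbiased score, and it does not depend on the choice of latent coordinates. By independence and $\Omega\succ0$, the equality $S=MR$ holds if and only if $BR=\mathrm{Id}$ and $\varepsilon_mR=0$. Exact recoverability therefore implies $\operatorname{rank}B=K$, and it is the case $\kappa(\theta)=0$.

### 3.2 Observable quantities

Let $\Pi=AB$ be the regression coefficient of $M$ on $X$. The residuals and their cross-covariance are

$$
\tilde M=M-X\Pi=\varepsilon_sB+\varepsilon_m,\qquad
\tilde Y=Y-XT=\varepsilon_s\Gamma+\varepsilon_y,\qquad
C=\mathrm{Cov}(\tilde M,\tilde Y)=B^\top\Omega\Gamma .
$$

Two models have the same observed law exactly when they share the law of $X$, the matrices $\Pi$ and $T$, and the law of $(\tilde M,\tilde Y)$. Whenever we construct a competing model, we keep the law of $X$ and choose $D$ so that $T$ is unchanged.

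The function $\Phi(t,r)=\log\mathbb E\exp(i\tilde Mt+i\tilde Yr)$ is twice continuously differentiable near the origin. From its second derivatives we form the $L\times J$ and $L\times L$ matrices

$$
H_m(t)=\Phi_{rt}(t,0)-\Phi_{rt}(0,0),\qquad H_y(t)=\Phi_{rr}(t,0)-\Phi_{rr}(0,0), \tag{3}
$$

and the subspace

$$
\mathcal N=\{\delta\in\mathbb R^J:\ H_m(t)\delta=0\text{ for all }t\text{ near }0\}. \tag{4}
$$

For Gaussian residuals, $\mathcal N=\mathbb R^J$. Non-Gaussian variation shared by $\tilde M$ and $\tilde Y$ makes it smaller.

Our constructions also use a noise whose characteristic function has compact support, a classical device for defeating cancellation in convolutions (Feller, 1971, Chapter XV). With $\operatorname{sinc}v=\sin(v)/v$, consider the density

$$
q(v)\propto\big\{\operatorname{sinc}^2(v)+\operatorname{sinc}^2(v-\pi/2)+\operatorname{sinc}^2(v+\pi/2)\big\}^2 . \tag{5}
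$$

The sum in braces is continuous and positive, and equals $(\sin^2v+2\cos^2v+o(1))/v^2$ at infinity. Thus $q$ is symmetric and lies between two positive multiples of $(1+|v|)^{-4}$. Its characteristic function vanishes outside $[-4,4]$, because the Fourier transform of $\operatorname{sinc}^2$ vanishes outside $[-2,2]$. We let $\zeta_m\in\mathbb R^J$ and $\zeta_y\in\mathbb R^L$ have independent coordinates with density $q$, independent of all other variables.

### 3.3 Identifiability

We say that **Criterion (C)** holds for $(x,y)$ if at least one of the following does:

- **(C1)** $Cy=0$;
- **(C2)** $\Pi^\top x\perp\mathcal N$;
- **(C3)** $Cy\perp\mathcal N$ and $\Pi^\top x\perp\mathcal N\cap\ker C^\top$.

**Proposition 1 (Identification without exact recoverability).** *Let $\theta$ be admissible.*

*(i) If (C) holds, $\tau$ is identified at $\theta$. Under (C1), $\tau=0$. Under (C2) or (C3), $\tau=x^\top\Pi Gy$, where $G\in\mathbb R^{J\times L}$ is any solution of the always solvable linear system*

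$$
H_m(t)\,G=H_y(t)\ \text{ for all }t\text{ near }0,\qquad C^\top G=G^\top C. \tag{6}
$$

*(ii) If (C) fails, the laws of $\varepsilon_m$ and $\varepsilon_y$ can be chosen, with the rest of $\theta$ unchanged, so that $\tau$ is not identified.*

*(iii) Criterion (C) does not depend on the laws of $\varepsilon_m$ and $\varepsilon_y$. It is therefore necessary and sufficient for $\tau$ to be identified under all such laws. The full matrices NDE and NIE are identified under all such laws if and only if $C=0$ or $\Pi\mathcal N=\{0\}$.*

*Proof.* **Reduction to the latent space.** Let $\varphi$ be the characteristic function of $\varepsilon_s$. Near the origin, put $f=\log\varphi$ and $Q(u)=\nabla^2f(u)+\Omega$, so that $Q(0)=0$. By independence, $\Phi(t,r)$ is the sum of $f(Bt+\Gamma r)$, a function of $t$ and a function of $r$. Hence

$$
H_m(t)=\Gamma^\top Q(Bt)B,\qquad H_y(t)=\Gamma^\top Q(Bt)\Gamma. \tag{7}
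$$

In particular, $\mathcal N$, like $\Pi$ and $C$, is free of the laws of $\varepsilon_m$ and $\varepsilon_y$. Define

$$
\mathcal N_s=\{d\in\mathbb R^K:\ \Gamma^\top Q(u)d=0\text{ for all }u\text{ near }0\}.
$$

The map $t\mapsto Bt$ is onto, hence open, so $B\mathcal N=\mathcal N_s$. If $d=B\delta$, then $\Pi\delta=Ad$ and $C^\top\delta=\Gamma^\top\Omega d$.

**Sufficiency.** The matrix $B^\top\Omega$ is injective. Thus (C1) gives $\Gamma y=0$ and $\tau=0$.

Next choose $G_0$ with $BG_0=\Gamma$. It solves Eq. (6), by Eq. (7) and because $C^\top G_0=\Gamma^\top\Omega\Gamma$. It also satisfies $\Pi G_0=A\Gamma$. If $G$ is another solution, $E=G-G_0$ has its columns in $\mathcal N$, and $C^\top E=E^\top C$.

Under (C2), $x^\top\Pi Ey=0$ at once. Under (C3), $C^\top Ey=E^\top Cy=0$, so $Ey\in\mathcal N\cap\ker C^\top$ and again $x^\top\Pi Ey=0$. Therefore $\tau=x^\top\Pi Gy$. The criterion and Eq. (6) depend only on the observed law, so every admissible model with that law has the same $\tau$. This proves (i).

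**A competing latent system.** Suppose that (C) fails. Then $\Gamma y\neq0$, and $d\mapsto x^\top Ad$ does not vanish on $\mathcal N_s$. We choose $d\in\mathcal N_s$, a vector $z$ and a number $\omega$ according to the way (C3) fails.

- (a) If $d\mapsto d^\top\Omega\Gamma y$ does not vanish on $\mathcal N_s$, choose $d\in\mathcal N_s$ at which both linear forms are nonzero. Put $z=\Omega d$ and $\omega=1$.
- (b) Otherwise, some $d\in\mathcal N_s$ has $\Gamma^\top\Omega d=0$ and $x^\top Ad\ne0$. Put $z=\Gamma y$ and $\omega=0$.

Write $c=\Gamma^\top\Omega d$. In both cases,

$$
\omega z^\top\Gamma=c^\top,\qquad (x^\top Ad)(z^\top\Gamma y)\neq0 .
$$

For small $\eta>0$, let $\ell=\eta z/(1+\eta z^\top d)$ and $P=\mathrm{Id}-d\ell^\top=(\mathrm{Id}+\eta dz^\top)^{-1}$. Keep $A$ and $B$, and set

$$
\Gamma_*=P^{-1}\Gamma,\qquad \varepsilon_s^*=\varepsilon_sP+\omega\,\eta^{-1/2}\,\xi\,\ell^\top, \tag{8}
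$$

where $\xi$ is an independent standard Gaussian variable. The covariance of $\varepsilon_s^*$ is positive definite because $P$ is invertible. The new effect is

$$
\tau_*=\tau+\eta\,(x^\top Ad)(z^\top\Gamma y)\ne\tau. \tag{9}
$$

**An exchange identity.** Let $\varphi_*$ be the characteristic function of $\varepsilon_s^*$. Its logarithm is $f_*(u)=f(Pu)-\omega(\ell^\top u)^2/(2\eta)$.

Since $d\in\mathcal N_s$, we have $\Gamma^\top\nabla^2f(u)d=-c$ on a ball around the origin. Integration along $d$ gives $\Gamma^\top\nabla f(u+\lambda d)=\Gamma^\top\nabla f(u)-\lambda c$ within this ball. Differentiation in $u$ then gives

$$
\nabla^2f(u+\lambda d)\,\Gamma=\nabla^2f(u)\,\Gamma. \tag{10}
$$

Using $P\Gamma_*=\Gamma$ and $\ell^\top\Gamma_*=\eta z^\top\Gamma$, we find near the origin

$$
\nabla^2f_*(u)\Gamma_*
=P^\top\nabla^2f(Pu)\Gamma-\omega\ell z^\top\Gamma
=\nabla^2f(Pu)\Gamma+\ell c^\top-\ell c^\top
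=\nabla^2f(Pu)\Gamma .
$$

The vector $P(u+\Gamma_*r)$ differs from $u+\Gamma r$ by a multiple of $d$. By Eq. (10), the two functions

$$
f(u+\Gamma r)-f(u)-f(\Gamma r)\qquad\text{and}\qquad f_*(u+\Gamma_*r)-f_*(u)-f_*(\Gamma_*r)
$$

therefore have the same mixed derivative $\partial_u\partial_r$ near the origin. Both vanish when $u=0$ or $r=0$, so they coincide there. Exponentiating, we obtain for small $(u,r)$

$$
\varphi(u+\Gamma r)\,\varphi_*(u)\,\varphi_*(\Gamma_*r)=\varphi_*(u+\Gamma_*r)\,\varphi(u)\,\varphi(\Gamma r). \tag{11}
$$

**Observationally equivalent noises.** Let $e_1,e_2$ be copies of $\varepsilon_s$ and $e_1^*,e_2^*$ copies of $\varepsilon_s^*$, independent of each other and of everything else. Complete the two systems with

$$
\begin{aligned}
\varepsilon_m&=e_1^*B+h\zeta_m, &\qquad \varepsilon_y&=e_2^*\Gamma_*+h\zeta_y,\\
\varepsilon_m^*&=e_1B+h\zeta_m, & \varepsilon_y^*&=e_2\Gamma+h\zeta_y .
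\end{aligned}
$$

Both models are admissible. Their residual characteristic functions are the two sides of Eq. (11) at $u=Bt$, each multiplied by the characteristic function of $h(\zeta_m,\zeta_y)$. For large $h$, this common factor vanishes outside the region where Eq. (11) holds. The observed laws are then equal, and Eq. (9) proves (ii).

**The full matrices.** If $C=0$ or $\Pi\mathcal N=\{0\}$, then (C) holds for every contrast. Otherwise choose $x$ violating (C2). If $C^\top\mathcal N=\{0\}$, any $y$ with $Cy\ne0$ violates (C1) and (C3). If $C^\top\mathcal N\ne\{0\}$, any $y$ with $Cy\not\perp\mathcal N$ does. This proves (iii). ∎

### 3.4 Failure of identification at given noise laws

The noises just constructed are large and depend on the latent law. The next result shows that the failure is much more widespread. Let $\theta_h$ be the model obtained from $\theta$ by adding $h\zeta_m$ to $\varepsilon_m$ and $h\zeta_y$ to $\varepsilon_y$. We call $\varepsilon_s$ *regular* if $\varphi$ has no real zero and $\mathbb E e^{\lambda\|\varepsilon_s\|}<\infty$ for some $\lambda>0$.

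**Proposition 2 (Necessity near and at a given model).** *Let $\theta$ be admissible, and suppose that (C) fails.*

*(i) If $\varepsilon_s$ is regular, then $\tau$ is not identified at $\theta_h$ for any $h>0$. Moreover, for every $\kappa>\kappa(\theta)$ and all small $h>0$, both $\theta_h$ and a competing model with a different $\tau$ have recovery index below $\kappa$.*

*(ii) Suppose that each of $\varepsilon_m$ and $\varepsilon_y$ is a nonsingular Gaussian vector plus an independent remainder, possibly zero. If $\varepsilon_s$ has independent coordinates, or is regular and infinitely divisible, then $\tau$ is not identified at $\theta$ itself.*

The proof is in Appendix A. In the setting of (ii), Criterion (C) is thus necessary and sufficient for each individual model.

Applying (i) to a model with $\kappa(\theta)=0$ gives a dichotomy for regular latent laws. If (C) holds, exact recoverability can be dropped entirely. If (C) fails, it cannot be weakened to $\kappa(\theta)\le\kappa$ for any $\kappa>0$.

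### 3.5 Sharp bounds

Assume in this subsection that $\mathrm{Var}(\tilde M,\tilde Y)\succ0$. Put

$$
W=\mathrm{Var}(\tilde M),\qquad a=\Pi W^{-1/2},\qquad b=W^{-1/2}C,\qquad \Sigma=\mathrm{Var}(\tilde Y)-b^\top b\succ0 .
$$

For $\kappa\in[0,\infty]$, define the convex set

$$
\mathcal I_\kappa=\big\{\,ab+a\Delta b:\ \Delta=\Delta^\top,\ \ 0\preceq\Delta\preceq\kappa\,\mathrm{Id},\ \ b^\top\Delta b\preceq\Sigma\,\big\}, \tag{12}
$$

where the bound $\Delta\preceq\kappa\,\mathrm{Id}$ is omitted if $\kappa=\infty$. For a given contrast, put

$$
\alpha=a^\top x,\qquad \gamma=by,\qquad \tau_0=\alpha^\top\gamma,\qquad F=b\Sigma^{-1}b^\top,
$$

and for $U\succeq0$ let

$$
m_\pm(U)=\tfrac12\Big\{\alpha^\top U\gamma\pm\sqrt{(\alpha^\top U\alpha)(\gamma^\top U\gamma)}\Big\}.
$$

The rank $\varrho$ of Section 2.2.1 is $\operatorname{rank}[\Pi^\top,C]$. It is at most $K$ in every admissible model, since the row space of $B$ contains the rows of $\Pi$ and $C^\top$.

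**Proposition 3 (Identified set under approximate recoverability).**

*(i) Every admissible model with $\kappa(\theta)\le\kappa$ has $\mathrm{NIE}\in\mathcal I_\kappa$.*

*(ii) If $(\tilde M,\tilde Y)$ is Gaussian, then for each $K$ with $\max(1,\varrho)\le K\le J$, every point of $\mathcal I_\kappa$ is the NIE of an admissible model with dimension $K$, Gaussian noises, index at most $\kappa$ and the given observed law.*

*(iii) For $0<\kappa<\infty$, let $U_\lambda=\{\lambda\kappa^{-1}\mathrm{Id}+(1-\lambda)F\}^{-1}$. The range of $\tau$ over $\mathcal I_\kappa$ is*

$$
\Big[\ \tau_0+\sup_{0<\lambda\le1}m_-(U_\lambda),\ \ \tau_0+\inf_{0<\lambda\le1}m_+(U_\lambda)\ \Big]. \tag{13}
$$

*If $\kappa\lambda_{\max}(F)\le1$, its endpoints are*

$$
\tau_0+\tfrac\kappa2\big(\tau_0\pm\|\alpha\|\,\|\gamma\|\big). \tag{14}
$$

*(iv) Let $\kappa=\infty$ and $Cy\ne0$. If $\Pi^\top x$ lies in the column space of $C$, the range of $\tau$ is the closed interval with endpoints $\tau_0+m_\pm(F^+)$, where $F^+$ is the Moore–Penrose inverse. Otherwise it is $\mathbb R$.*

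*Proof.* **Validity.** Choose latent coordinates in which $O=BW^{-1/2}$ has orthonormal rows. If $BR=\mathrm{Id}$, then

$$
\Omega+R^\top\Psi R=R^\top WR\succeq R^\top W^{1/2}O^\top OW^{1/2}R=\mathrm{Id},
$$

with equality at $R=W^{-1/2}O^\top$. Hence $\Omega\preceq\mathrm{Id}$ and $\kappa(\theta)=\lambda_{\max}(\Omega^{-1}-\mathrm{Id})$. The matrix $\Delta=O^\top(\Omega^{-1}-\mathrm{Id})O$ therefore satisfies $0\preceq\Delta\preceq\kappa\,\mathrm{Id}$.

From $a=AO$ and $b=O^\top\Omega\Gamma$ we get $A=aO^\top$, $\Gamma=\Omega^{-1}Ob$ and $O^\top Ob=b$. It follows that

$$
A\Gamma=ab+a\Delta b,\qquad 0\preceq\Theta=\mathrm{Var}(\tilde Y)-\Gamma^\top\Omega\Gamma=\Sigma-b^\top\Delta b .
$$

This proves (i).

**Attainment.** Let $\Delta$ satisfy the constraints in Eq. (12). Since $K\ge\varrho$, there is a $K\times J$ matrix $O$ with orthonormal rows such that $aO^\top O=a$ and $O^\top Ob=b$. Set

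$$
\begin{gathered}
A=aO^\top,\qquad B=OW^{1/2},\qquad \Omega=(\mathrm{Id}+O\Delta O^\top)^{-1},\qquad \Gamma=\Omega^{-1}Ob,\\
\Psi=W-B^\top\Omega B,\qquad \Theta=\Sigma-b^\top\Delta b .
\end{gathered}
$$

Here $\Psi\succeq0$ because $\Omega\preceq\mathrm{Id}$. Substitution gives $AB=\Pi$, $B^\top\Omega\Gamma=C$ and $\Gamma^\top\Omega\Gamma+\Theta=\mathrm{Var}(\tilde Y)$. Gaussian noises with these covariances thus reproduce the observed law. The index is $\lambda_{\max}(O\Delta O^\top)\le\kappa$, and $A\Gamma=ab+a\Delta b$. This proves (ii).

The endpoints in (iii) and (iv) are computed in Appendix B. ∎

## 4. Results

We now apply the propositions to specific families of models.

### 4.1 Gaussian mediators

**Exact recoverability.** The set $\mathcal I_0$ is the single point $\Pi W^{-1}C$. This recovers Proposition 1 of Poux-Médard et al. (2026), without Gaussianity or the bottleneck condition. For Gaussian residuals and any $\kappa>0$, Eq. (14) shows that $\tau$ is identified only if $\Pi^\top x=0$ or $Cy=0$, and then $\tau=0$. So no nonzero indirect effect remains identified at a positive tolerance.

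Its sign may still be known. Taking $\lambda=1$ in Eq. (13) shows that $\tau$ has the sign of $\tau_0$, for all noise laws, whenever

$$
|\tau_0|>\frac{\kappa}{2+\kappa}\,\|\alpha\|\,\|\gamma\| .
$$

**Many manifest variables.** Fix $A,\Gamma,\Omega$ and $\Theta\succ0$. Suppose that the smallest eigenvalue of $B\Psi^{-1}B^\top$ grows linearly in $J$, so that $\kappa(\theta)\le\kappa_0/J$ for some $\kappa_0$. Then

$$
BW^{-1}B^\top=\{\Omega+(B\Psi^{-1}B^\top)^{-1}\}^{-1}\to\Omega^{-1}.
$$

Also $\lambda_{\max}(F)$ stays bounded, since $\Sigma\succeq\Theta$ and $b^\top b\preceq\Gamma^\top\Omega\Gamma$. By Eq. (14), the identified interval at tolerance $\kappa_0/J$ has length

$$
\{1+o(1)\}\,\frac{\kappa_0}{J}\sqrt{(x^\top A\Omega^{-1}A^\top x)\,(y^\top\Gamma^\top\Omega\Gamma y)} .
$$

The order $1/J$, which Yadav et al. (2026) obtain as an upper bound in their model, is therefore exact here, with an explicit constant.

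### 4.2 Non-Gaussian mediators

**Elliptical laws.** If $\varepsilon_s$ is elliptical and not Gaussian, all natural effects are identified. This covers multivariate Laplace laws, and Student laws with more than two degrees of freedom. It holds for every $K\le J$, even with one exposure and one outcome.

To prove it, we may assume $\Gamma\ne0$ and $\Omega=\mathrm{Id}$, so that $f(u)=\psi(\|u\|^2)$ near the origin. Let $g$ be a nonzero column of $\Gamma$, and suppose that $0\ne d\in\mathcal N_s$. Then

$$
g^\top\nabla^2f(u)d=2\psi'(\|u\|^2)\,g^\top d+4\psi''(\|u\|^2)\,(g^\top u)(d^\top u)
$$

is constant for small $u\neq0$. If $K\ge2$, the product $(g^\top u)(d^\top u)$ takes both zero and nonzero values on each sphere, so $\psi''=0$. If $K=1$, then $f''$ is constant directly. In both cases $\varphi$ agrees near the origin with a Gaussian characteristic function, which forces $\varepsilon_s$ to be Gaussian. Hence $\mathcal N_s=\{0\}$ and $\Pi\mathcal N=\{0\}$.

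**Independent coordinates.** If the coordinates of $\varepsilon_s$ are independent, $Q$ is diagonal and

$$
\Gamma^\top Q(u)d=\sum_k d_k\,Q_{kk}(u_k)\,\Gamma_{k\cdot}^\top .
$$

Varying one $u_k$ at a time shows that $\mathcal N_s$ is spanned by the coordinates $k$ for which $\varepsilon_{s,k}$ is Gaussian or $\Gamma_{k\cdot}=0$.

Suppose that $\Gamma\ne0$ and that $\varepsilon_m,\varepsilon_y$ are nonsingular Gaussian vectors. By Propositions 1 and 2(ii), the NIE is identified if and only if every mediator that responds to an exposure both has a non-Gaussian noise and affects some outcome. A mediator with no effect on the outcomes can thus prevent identification.

### 4.3 Non-identification without Gaussian components

In the settings of Reiersøl (1950) and Ben-Moshe (2021), identification can fail only through a Gaussian component. With dependent measurement errors, it can fail in many other ways.

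**Proposition 4 (Arbitrary countable identified sets).** *Every nonempty finite or countable set $\mathcal B\subset\mathbb R$ is the identified set of the NIE at some admissible model with $I=L=1$, $J=K=2$ and bounded noises.*

*Proof.* **Construction.** For $\beta\in\mathbb R$, let $v_\beta$ be the row vector $(-\beta,1)$. Choose weights $w_\beta>0$ with $\sum_{\beta\in\mathcal B}w_\beta(1+|\beta|)<\infty$. Let $X$, $U$ and $(V_\beta)_{\beta\in\mathcal B}$ be independent uniform signs, and put

$$
M=(U,X)+\sum_{\beta\in\mathcal B}w_\beta V_\beta v_\beta,\qquad Y=U .
$$

Given $\beta\in\mathcal B$, take $A=(0,1)$, $B=\mathrm{Id}$, $\Gamma=(1,\beta)^\top$, $D=-\beta$, $\varepsilon_s=(U,0)+w_\beta V_\beta v_\beta$ and $\varepsilon_y=0$. Let $\varepsilon_m$ be the rest of the sum. This admissible model has $\mathrm{NIE}=\beta$.

**No other value occurs.** Consider any admissible model with this observed law. Since $\Pi=(0,1)$ and $C^\top=(1,0)$, it has $K=2$, and we may take $B=\mathrm{Id}$. A two-valued variable is not a sum of two independent nonconstant variables, and $\Gamma\neq0$, so $\varepsilon_y=0$.

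Here $H_y(t)=-\tan^2t_1$ and $H_m(t)=(H_y(t),0)$. As $\Gamma$ solves Eq. (6), we get $\Gamma=(1,\beta)^\top$, where $\beta$ is the NIE. Thus $\varepsilon_s=(\tilde Y,0)+Zv_\beta$, where $Z$ is the second coordinate of $\varepsilon_s$.

Given either value of $\tilde Y$, the vectors $Zv_\beta$ and $\varepsilon_m$ are independent, and their sum has the law of $\sum_{\beta'}w_{\beta'}V_{\beta'}v_{\beta'}$. Hence $\mathbb E[Z\mid\tilde Y]=0$. Since $\Omega\succ0$, the variable $Z$ is nonconstant given at least one value of $\tilde Y$.

Convex hulls of supports add under convolution. The compact set $\mathcal P=\sum_{\beta'\in\mathcal B}w_{\beta'}[-v_{\beta'},v_{\beta'}]$ therefore has, as a Minkowski summand, a nontrivial segment parallel to $v_\beta$. Since $v_\beta\Gamma=0$, the form $m\mapsto m\Gamma$ has several maximizers on $\mathcal P$. If $\beta\notin\mathcal B$, however, then $v_{\beta'}\Gamma=\beta-\beta'\ne0$ for all $\beta'\in\mathcal B$, and the maximizer is unique. So $\beta\in\mathcal B$. ∎

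In these examples $\mathcal N$ is the second coordinate axis, and (C) fails. When $\mathcal B$ is a single point, the effect is nevertheless identified. The freedom to choose the noise laws in Proposition 1(ii) therefore cannot be removed in general.

## 5. Conclusion

Whether exact recoverability is needed in a latent mediation system can be read from the observed distribution. Under Criterion (C), a natural effect is identified at a fixed number of manifest variables, whatever the size and dependence of their errors. When the criterion fails and the latent law is regular, an arbitrarily small recovery error can destroy identification. In the Gaussian model, the resulting uncertainty is exactly the set $\mathcal I_\kappa$.

Two questions are not settled here. We have not described the identified set for every fixed non-Gaussian noise law, and Proposition 4 shows that such sets can be very irregular. We have also not studied sampling error, for which Eq. (6) offers estimating equations that do not require choosing $K$.

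## Appendix A. Proof of Proposition 2

We use the vector $d$ and the competing system of Eq. (8). By Eq. (9), it suffices to find noises for this system that reproduce the residual law.

### A.1 Small perturbations of arbitrary noises

If $\varepsilon_s$ is regular, $f$ extends to a real-analytic function on $\mathbb R^K$. The identity $\Gamma^\top Q(u)d=0$ then holds everywhere, and so does Eq. (11). Define

$$
\rho_m(t)=\frac{\varphi(Bt)}{\varphi_*(Bt)},\qquad \rho_y(r)=\frac{\varphi(\Gamma r)}{\varphi_*(\Gamma_*r)} .
$$

As $\eta\downarrow0$, we have $P\to\mathrm{Id}$ and $\ell\ell^\top/\eta\to0$. Both ratios therefore converge to the constant 1 with all their derivatives, uniformly on compact sets.

Fix $h>0$, and let $p$ be the density of $\varepsilon_m+h\zeta_m$. Its characteristic function $\hat p$ has compact support. There is also a constant $c_h$ such that

$$
p(v-w)\le c_h\,(1+\|w\|)^{4J}\,p(v)\qquad\text{for all }v,w. \tag{15}
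$$

For the density of $h\zeta_m$, this follows from the two-sided bound on $q$ and the inequality $1+|v|\le(1+|v-w|)(1+|w|)$ in each coordinate. It is preserved by convolution with any probability law.

Let $\chi$ be a real, even, smooth function of compact support, equal to 1 on the support of $\hat p$. Then $\chi(\rho_m-1)$ is the Fourier transform of a Schwartz function $k_\eta$. This function is real, because $\rho_m(-t)=\overline{\rho_m(t)}$, and it tends to zero in the Schwartz topology. By Eq. (15),

$$
|p*k_\eta|(v)\le c_h\,p(v)\int(1+\|w\|)^{4J}|k_\eta(w)|\,dw=o(1)\,p(v),
$$

uniformly in $v$. For small $\eta$, the function $p_*=p+p*k_\eta$ is therefore nonnegative, and its second moments converge to those of $p$. Its Fourier transform is $\hat p\rho_m$. Since $\rho_m(0)=1$ and $\nabla\rho_m(0)=0$, it is a centered probability density. We take it as the law of $\varepsilon_m^*$.

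The same argument, applied to the density $p_y$ of $\varepsilon_y+h\zeta_y$, gives a noise $\varepsilon_y^*$ with characteristic function $\hat p_y\rho_y$. By Eq. (11),

$$
\varphi_*(Bt+\Gamma_*r)\,\hat p(t)\rho_m(t)\,\hat p_y(r)\rho_y(r)=\varphi(Bt+\Gamma r)\,\hat p(t)\,\hat p_y(r).
$$

The competing model thus has the observed law of $\theta_h$.

Finally, let $\kappa>\kappa(\theta)$, and fix $R$ attaining the minimum in Eq. (2). The quantity $\lambda_{\max}(\Omega^{-1}R^\top\Psi R)$ is continuous in $(\Omega,\Psi)$, and $B$ never changes. Taking first $h$ and then $\eta$ small keeps both indices below $\kappa$. This proves (i).

### A.2 Noises with Gaussian components

**Splitting the latent noise.** We first show that, in law,

$$
\varepsilon_s=Z+U+V,\qquad Ud=0,\qquad V\Gamma=0, \tag{16}
$$

where the terms are independent, centered and square integrable, and $Z$ is Gaussian, possibly degenerate.

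For independent coordinates, Section 4.2 shows that each coordinate $k$ is Gaussian, or has $d_k=0$, or has $\Gamma_{k\cdot}=0$. Assigning it to $Z$, $U$ or $V$ accordingly gives Eq. (16).

For a regular infinitely divisible law with Lévy measure $\nu$, the Lévy–Khintchine formula and analyticity give

$$
0=\Gamma^\top Q(u)d=\int(1-e^{ivu})\,(v\Gamma)^\top(vd)\,\nu(dv)\qquad\text{for all }u .
$$

The finite vector measure $(v\Gamma)^\top(vd)\,\nu(dv)$ has a constant Fourier transform and no mass at the origin, so it is zero. Hence $\nu$ is carried by $\{vd=0\}\cup\{v\Gamma=0\}$. Restricting $\nu$ to $\{vd=0\}$ and to its complement gives $U$ and $V$.

**Removing $V$.** The contribution of $V$ to $(\tilde M,\tilde Y)$ is $(VB,0)$, so it can be moved into $\varepsilon_m$. In its place, put into $\varepsilon_s$ an independent Gaussian vector with covariance $\mu\,\mathrm{Var}(V)$. Compensate by subtracting $\mu B^\top\mathrm{Var}(V)B$ from the covariance of the Gaussian component of $\varepsilon_m$. For small $\mu\in(0,1)$, that component remains nonsingular.

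The new latent covariance is at least $\mu\Omega\succ0$. The observed law, $\tau$ and $\Omega\Gamma$ are unchanged, and $d$ still belongs to $\mathcal N_s$ because $Ud=0$. We may therefore assume $V=0$ and apply Eq. (8) to this model.

**Adjusting the Gaussian parts.** Since $Ud=0$, we have $UP=U$ and $U\Gamma_*=U\Gamma$. Thus $\varepsilon_s^*=U+Z_*$, with $Z_*$ Gaussian and independent of $U$. Its covariance $\Lambda_*$ tends to $\Lambda=\mathrm{Var}(Z)$ as $\eta\downarrow0$. Cancelling the factors due to $U$ in Eq. (11), near the origin, gives $\Lambda_*\Gamma_*=\Lambda\Gamma$.

Add $B^\top(\Lambda-\Lambda_*)B$ and $\Gamma^\top\Lambda\Gamma-\Gamma_*^\top\Lambda_*\Gamma_*$ to the covariances of the Gaussian components of $\varepsilon_m$ and $\varepsilon_y$, respectively. Both remain positive definite for small $\eta$. In the two models, the Gaussian parts of $(\tilde M,\tilde Y)$ now have the same covariance, and the remaining independent parts have the same law. This proves (ii). ∎

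## Appendix B. Endpoints of the identified interval

**Reduction to two quadratic constraints.** Let $0<\kappa<\infty$. Since $\tau=\tau_0+\alpha^\top\Delta\gamma$, we need the set of vectors $w=\Delta\gamma$ allowed by Eq. (12). We claim that it is

$$
\mathcal W=\{w:\ \|w\|^2\le\kappa\,\gamma^\top w,\ \ w^\top Fw\le\gamma^\top w\}.
$$

The constraint $b^\top\Delta b\preceq\Sigma$ says that $\Delta^{1/2}b\Sigma^{-1/2}$ has operator norm at most 1. This is equivalent to $\Delta^{1/2}F\Delta^{1/2}\preceq\mathrm{Id}$. A feasible $\Delta$ therefore satisfies $\Delta F\Delta\preceq\Delta$ and $\Delta^2\preceq\kappa\Delta$, so $\Delta\gamma\in\mathcal W$.

Conversely, a nonzero $w\in\mathcal W$ has $\gamma^\top w>0$. The matrix $\Delta=ww^\top/(\gamma^\top w)$ is then feasible and maps $\gamma$ to $w$. The vector $w=0$ corresponds to $\Delta=0$. This proves the claim.

**Optimization.** The set $\mathcal W$ is compact and convex, so the range of $\tau$ is a closed interval. If $\alpha=0$ or $\gamma=0$, Eq. (13) is immediate, so assume that both are nonzero.

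For $\lambda\in[0,1]$, let $F_\lambda=\lambda\kappa^{-1}\mathrm{Id}+(1-\lambda)F$. Then $\mathcal W$ is contained in

$$
\mathcal E_\lambda=\{w:\ w^\top F_\lambda w\le\gamma^\top w\}.
$$

For $\lambda>0$, completing the square shows that the maximum of $\alpha^\top w$ on $\mathcal E_\lambda$ is $m_+(U_\lambda)$.

A small positive multiple of $\gamma$ satisfies both constraints of $\mathcal W$ strictly. The Karush–Kuhn–Tucker conditions therefore hold at a maximizer $w_*$ of $\alpha^\top w$ on $\mathcal W$. They give $\mu>0$ and $\lambda\in[0,1]$ such that

$$
\alpha=\mu(2F_\lambda w_*-\gamma),\qquad w_*^\top F_\lambda w_*=\gamma^\top w_* .
$$

Hence $w_*$ also maximizes $\alpha^\top w$ on $\mathcal E_\lambda$. If $\lambda>0$, the maximum is $m_+(U_\lambda)$. If $\lambda=0$, then $\gamma$ and $\alpha$ both lie in the column space of $F$, which is that of $b$. The maximum on $\mathcal E_0$ is then $m_+(F^+)=\lim_{\lambda\downarrow0}m_+(U_\lambda)$.

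This gives the upper endpoint in Eq. (13), and replacing $\alpha$ by $-\alpha$ gives the lower one. If $\kappa\lambda_{\max}(F)\le1$, then $\mathcal W=\mathcal E_1$, which gives Eq. (14).

**No recoverability assumption.** For $\kappa=\infty$, the same reduction gives

$$
\mathcal W=\{0\}\cup\{w\in\mathcal E_0:\ \gamma^\top w>0\}.
$$

Its orthogonal projection on the column space of $b$ is the intersection of $\mathcal E_0$ with that space, which is a compact ellipsoid. If $\alpha$ lies in that space, the endpoints are therefore $\tau_0+m_\pm(F^+)$. Otherwise, $\mathcal W$ contains $\mu\gamma+\ker b^\top$ for small $\mu>0$, and $\alpha^\top w$ takes every real value on this affine subspace. Finally, $\alpha$ lies in the column space of $b$ exactly when $\Pi^\top x$ lies in that of $C$. This completes the proof of Proposition 3. ∎
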